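\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}_\gamma}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cYa}{\mathcal{Y}_{aux}}
\newcommand{\sat}{\operatorname{sat}}
\allowdisplaybreaks

\begin{document}
\title{A correction and a short proof of the convergence theorem for optimization-based cooperative path following}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the distributed model predictive controller of Alessandretti and Aguiar, which is designed to regulate the outputs of a group of agents while their coordination vectors reach consensus. Its convergence theorem is false as printed: under the stated assumptions, the output can be unbounded and feasibility can be lost. We give a short, self-contained proof of all its conclusions under two added conditions, after fixing the reading of two formulas in the controller. The first condition is that the reused plan meets the output constraints. The second is that the output has bounded speed while it is near the origin. The second condition is necessary, and so is the first when the original terminal assumption is taken literally. The proof consists of one cost comparison per sampling instant and one area estimate, and it needs no prior bound on the trajectories. Both conditions hold in the vehicle application for which the controller was designed.
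\end{abstract}

\section{Introduction}

In cooperative path following (CPF), several vehicles must converge to assigned paths and travel along them in formation. A common approach gives each vehicle a path parameter, and then designs one law to follow the path and another to synchronize the parameters, see, e.g., \cite{Ghabcheloo}. Alessandretti and Aguiar \cite{AA}, extending \cite{AAconf}, join the two tasks in a model predictive control (MPC) scheme. Each agent may depart from a given consensus law by a vanishing amount in order to reduce its own output. Their main result \cite[Theorem~1]{AA} states that, under seven assumptions, initial feasibility implies bounded states, vanishing outputs, and consensus.

The proof in \cite{AA} studies the value function at every real time. It uses a lemma on the derivative of the output, together with a lemma from \cite{AAJ}, to bound the value function from below. It then confines the trajectory to a level set, verifies uniform continuity, and applies Barbalat's lemma. We know of no later proof. The more recent schemes in \cite{Koehler,Poghosyan} address related coordination tasks with different controllers.

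In this paper we give a shorter argument, based on two changes. First, we extend the old plan \emph{before} inserting the new consensus input. The extension does not increase the cost, and the insertion leaves the state trajectory untouched, so a single inequality at the sampling instants is enough. Second, we apply an area estimate to the \emph{truncated} norm of the output. This gives convergence directly, and boundedness follows from convergence. The lower bound on the value function, the level set, and the uniform continuity argument are no longer needed, and no outside result is invoked.

The statement also has to be corrected. We give two systems that satisfy the assumptions of \cite{AA} and violate its conclusion, so the printed theorem has no proof. They correspond to two properties that the original argument uses but that the assumptions do not imply. We state forms of these properties as conditions (F) and (R), and prove the full conclusion under them. If the terminal assumption of \cite{AA} is taken literally, both conditions are necessary, so our theorem covers every case in which the conclusion is true. It also allows local terminal sets, for which we do not claim that (F) is necessary. Throughout, two formulas of the controller are read as explained in Remark~\ref{rem:read}.

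The ingredients have clear precedents. Extending a plan by a terminal controller is the standard device of MPC \cite{Chen,Mayne,Fontes}, and reusing the nominal extension after a perturbation is familiar from robustness analysis \cite{Pannocchia}. The treatment of the consensus input as a summable perturbation of the cost is due to \cite{AA}, as is the reduction to a discrete-time consensus system. The area estimate is a direct form of Barbalat's argument, close to \cite{Tao,Farkas}. Versions of that argument which ask for regularity only near a given set appear in \cite{Desch,Logemann}.

Section~\ref{sec:problem} recalls the vehicle example and the general problem. Section~\ref{sec:main} gives the controller, the theorem, and its assumptions. Section~\ref{sec:ex} treats the vehicles and the two counterexamples, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

{\bf Notation and definitions:} We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_{[a,b)}$ for the supremum of $\|y(t)\|$ over $[a,b)$, and $\mathcal{B}(r)$ for the closed ball of radius $r$ about the origin. A prime denotes transposition, and $\sat$ is the projection of $\mathbb{R}$ onto $[-1,1]$. The classes $\mathcal{K}$, $\mathcal{K}_\infty$, and $\mathcal{KL}$ are the usual ones. The agent index $[i]$ is dropped from statements that apply to each agent separately.

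\section{Vehicle Example and Problem Formulation}\label{sec:problem}

\subsection{Path following in formation}\label{ss:veh}

A vehicle in \cite{AA} has position $p\in\mathbb{R}^3$ and attitude $R\in SO(3)$, and it controls its forward speed and its pitch and yaw rates. A point with fixed body coordinates $\epsilon$ must follow a bounded path $c_d$ with parameter $\gamma$. The error to be regulated is
\begin{equation}
y=R'\big(p+R\epsilon-c_d(\gamma)\big).\label{eq:veh}
\end{equation}
The vehicles are in formation when all errors vanish and all path parameters agree.

\subsection{The general problem}

Consider finitely many agents, possibly with different models. For $t\geq t_0$, each one obeys
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=f(t,x,u), & u(t)&\in\cU(t),\\
\dot\gamma&=g(t)+u_\gamma,\\
y&=h(t,x,\gamma), & y(t)&\in\cY(t).
\end{align}
\end{subequations}
Here $\gamma\in\mathbb{R}^{n_c}$ is the coordination vector, and the drift $g$ is the same for all agents. Given a set $\mathcal{E}$ of edges, agent $i$ receives the coordination vectors $\gamma_{\mathcal{N}}$ of its neighbors $\{j:(i,j)\in\mathcal{E}\}$ at the instants $t_0<t_1<\cdots$. The gaps $\delta_k:=t_{k+1}-t_k$ satisfy $0<\delta_{lb}\leq\delta_k\leq T$, where $T$ is the prediction horizon. Disagreement is measured by
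\begin{equation*}
\phi:=\sum_{(i,j)\in\mathcal{E}}\|\gamma^{[i]}-\gamma^{[j]}\|^2 .
\end{equation*}

\begin{prob}[Coordinated output regulation \cite{AA}]\label{prob}
Using only sampled local information, keep $x$ and $y$ bounded for every agent, and achieve $y(t)\to0$, $\phi(t)\to0$, and $u_\gamma(t)\to0$ as $t\to\infty$. \hfill$\square$
\end{prob}

\section{MPC Scheme and Convergence Result}\label{sec:main}

Let $\xi(t):=\gamma(t)-\int_{t_0}^t g$. At time $t_k$, a given consensus law produces a correction $c_k$, which is spread over one sampling interval:
\begin{equation}
\begin{split}
c_k&:=k_{con}\big(\xi(t_k),\xi_{\mathcal{N}}(t_k)\big),\\
w_k(\tau)&:=\begin{cases}c_k/\delta_k,&\tau\in[t_k,t_{k+1}),\\0,&\tau\geq t_{k+1}.\end{cases}
\end{split}\label{eq:w}
\end{equation}
The agent adds to it an internal state $\eta$, driven by an input $v$:
\begin{equation}
u_\gamma=w_k+\eta,\qquad \dot\eta=v.\label{eq:eta}
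\end{equation}
The stage cost and the terminal cost are
\begin{align*}
\ell&:=l(t,x,u,\gamma,u_\gamma)+l_c(\eta,v),\\
M&:=m(t,x,\gamma)+\tfrac12 m_\eta\|\eta\|^2,
\end{align*}
where $l$, $l_c$, $m$, and $m_\eta$ are nonnegative. Fix also $\lambda_\eta>0$ and $a_\eta,r_\eta\geq0$. Bars denote predicted signals.

\begin{defn}[Problem $\cP_k$]
Starting from the values of $(x,\gamma,\eta)$ at $t_k$, minimize
\begin{equation*}
\int_{t_k}^{t_k+T}\bar\ell(\tau)\,d\tau+\bar M(t_k+T)
\end{equation*}
over piecewise continuous $(\bar u,\bar v)$, subject to the equations in \eqref{eq:sys} and \eqref{eq:eta} and, for $\tau\in[t_k,t_k+T]$, to
\begin{gather}
\begin{gathered}
\bar u(\tau)\in\cU(\tau),\qquad \bar v(\tau)\in\cV(\tau),\\
\|\bar\eta(\tau)\|\leq a_\eta e^{-\lambda_\eta(\tau-t_0)},\quad \|\bar\eta(t_k+T)\|\leq r_\eta,
\end{gathered}\label{eq:cin}\\
\bar y(\tau)\in\cY(\tau),\qquad \bar y(t_k+T)\in\cYa(t_k+T).\label{eq:cout}
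\end{gather}
The problem is \emph{feasible} if some pair meets these constraints at finite cost. Its optimal value is $V_k$. \hfill$\square$
\end{defn}

The \emph{MPC law} applies a minimizer of $\cP_k$ on $[t_k,t_{k+1})$. As in \cite{AA}, this presupposes that feasible problems have minimizers. Any minimizer may be used.

\begin{rem}\label{rem:read}
Two formulas above differ from their printed form.

(i) In \cite{AA}, the exponent in \eqref{eq:cin} contains $t_k$ in place of $\tau$. That bound drops at each sampling instant while $\eta$ is continuous, so the remainder of a plan need not satisfy it. We regard this as a misprint, since the feasibility argument of \cite{AA} also needs $\tau$.

(ii) In \cite{AA}, $k_{con}$ is evaluated at $\gamma$ rather than $\xi$. The two agree if $g=0$, or if $k_{con}$ depends only on differences, as the law used there does. For other laws the drift must be removed. For instance, one agent with $c_k=-\frac12\sat(\gamma(t_k))$, $g=\delta_k=1$, and $\eta\equiv0$ has $u_\gamma\to-\frac12$.
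\end{rem}

\begin{defn}[Candidate]
The \emph{extended plan} is the optimal trajectory of $\cP_k$, continued on $[t_k+T,t_{k+1}+T]$ by the auxiliary law \eqref{eq:aux} below. Its input signals $(\bar u,\bar v)$ on $[t_{k+1},t_{k+1}+T]$, regarded as fixed functions of time, form the \emph{candidate} for $\cP_{k+1}$. \hfill$\square$
\end{defn}

The two added conditions concern the closed loop from a given initial condition, and they are required of every agent.
\begin{itemize}
\item[(F)] For some $K\geq0$, the problems $\cP_0,\dots,\cP_K$ are feasible, and every candidate that arises for a later problem satisfies the output constraints \eqref{eq:cout} of that problem.
\item[(R)] For some $\rho,L>0$, we have $\|\dot y(t)\|\leq L$ for almost every $t$ at which $\|y(t)\|\leq\rho$.
\end{itemize}
We can now state the result. The assumptions are listed in Section~\ref{ss:ass}, and tests for (F) and (R) follow in Section~\ref{ss:check}.

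\begin{thm}\label{thm}
Let Assumptions~\ref{a1}--\ref{a7} hold.
\begin{enumerate}
\item Under (F), the MPC law is defined for all $t\geq t_0$ and respects the constraints. Moreover, $\phi\to0$, $u_\gamma\to0$, and $\int_{t_0}^\infty\alpha_s(\|y\|)\,dt<\infty$.
\item Under (F) and (R), the MPC law solves Problem~\ref{prob}.
\item Conversely, if the MPC law solves Problem~\ref{prob}, then (R) holds. So does (F), provided that
\begin{equation}
h(t,x,\gamma)\in\cYa(t)\quad\text{for all }x,\ \gamma,\ t\geq t_0+T.\label{eq:glob}
\end{equation}
\end{enumerate}
In particular, if (F) and (R) hold whenever $\cP_0$ is feasible, then the region of attraction is the feasible set of $\cP_0$. \hfill$\square$
\end{thm}

\subsection{Assumptions}\label{ss:ass}

We keep the numbering of \cite{AA} and retain only what is needed.

\begin{assum}\label{a1}
The sets $\cU(t)$ are compact and uniformly bounded. The function $f$ is locally Lipschitz in $x$ and piecewise continuous in $t$ and $u$. For bounded $x$ it is bounded, uniformly in $t$ and $u\in\cU(t)$. \hfill$\square$
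\end{assum}

\begin{assum}\label{a2}
The drift $g$ is bounded. \hfill$\square$
\end{assum}

\begin{assum}\label{a3}
The solutions of \eqref{eq:sys} with $x(t_0)=x_0$ satisfy
\begin{equation}
\begin{split}
\|x(t)\|\leq{}&\beta_x(\|x_0\|,t-t_0)+\sigma_u(\|u\|_{[t_0,t)})\\
&+\sigma_y(\|y\|_{[t_0,t)})+\sigma_x,
\end{split}\label{eq:ioss}
\end{equation}
where $\beta_x\in\mathcal{KL}$, $\sigma_u,\sigma_y\in\mathcal{K}$, and the constant $\sigma_x$ may depend on $x_0$. The function $h$ is differentiable, and $\nabla h$ is bounded for bounded $x$, uniformly in $t$ and $\gamma$. \hfill$\square$
\end{assum}

\begin{assum}\label{a4}
We have $\cYa(t)\subseteq\cY(t)$, and there is $\alpha_s\in\mathcal{K}_\infty$ with $l\geq\alpha_s(\|y\|)$ whenever $u\in\cU(t)$. There is also an auxiliary law
\begin{equation}
u=k_{aux}(t,x,\gamma,u_\gamma),\quad u_\gamma=\eta,\quad v=-\lambda_\eta\eta\label{eq:aux}
\end{equation}
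with the following property. From any time $\hat t\geq t_0+T$ and any state with $y(\hat t)\in\cYa(\hat t)$ and $\|\eta(\hat t)\|\leq r_\eta$, it generates a solution with piecewise continuous input along which, for $t\geq\hat t$,
\begin{equation}
u(t)\in\cU(t),\quad y(t)\in\cYa(t),\quad m(t)+\int_{\hat t}^{t}l\leq m(\hat t).\label{eq:dec}
\end{equation}
\end{assum}

In \cite{AA} this property is stated without any restriction on the initial state. Taken literally at $t=\hat t$, that version implies \eqref{eq:glob}. The weaker version above also admits the local terminal sets discussed in \cite{AA}.

\begin{assum}\label{a5}
We have $\mathcal{B}(\lambda_\eta r_\eta)\subseteq\cV(t)$ for all $t$, and $l_c(\eta,-\lambda_\eta\eta)\leq m_\eta\lambda_\eta\|\eta\|^2$ for all $\eta$. \hfill$\square$
\end{assum}

\begin{assum}\label{a6}
Uniformly in their other arguments, $l$ is $C_l$-Lipschitz in $(\gamma,u_\gamma)$ and $m$ is $C_m$-Lipschitz in $\gamma$. \hfill$\square$
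\end{assum}

\begin{assum}\label{a7}
Let every agent follow the recursion
\begin{equation}
\xi_{k+1}=\xi_k+k_{con}(\xi_k,\xi_{\mathcal{N},k})+d_k,\label{eq:disc}
\end{equation}
where $d_k$ decays exponentially. Then $\xi^{[i]}_k-\xi^{[j]}_k\to0$ for all $(i,j)\in\mathcal{E}$, and $\sum_k\|k_{con}(\xi_k,\xi_{\mathcal{N},k})\|<\infty$. \hfill$\square$
\end{assum}

In \cite{AA}, summability is imposed through a nonincreasing integrable bound. That paper further requires that $\cY$ and $\cYa$ be closed, connected, and contain the origin; that $l$ and $m$ be bounded in $t$; that $\cV$ be compact and uniformly bounded; that $l_c$ be positive definite in $\eta$; and that $k_{con}$ be bounded. Our proof uses none of these, but our counterexamples satisfy them all.

\subsection{Checking the two conditions}\label{ss:check}

\begin{prop}\label{prop:F}
Let Assumptions~\ref{a1}--\ref{a7} hold and let $\cP_0$ be feasible. Each of the following implies (F):
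\begin{enumerate}
\item whether $h(t,x,\gamma)$ belongs to $\cY(t)$, and whether it belongs to $\cYa(t)$, does not depend on $\gamma$;
\item $k_{con}\equiv0$;
\item \eqref{eq:glob} holds, and the finitely many problems $\cP_k$ with $t_k<t_0+T$ are feasible. \hfill$\square$
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:R}
Let Assumptions~\ref{a1}--\ref{a7} hold and let the MPC law be defined for all $t\geq t_0$. Then (R) holds if, for some $\rho>0$, the state $x$ is bounded on $\{t:\|y(t)\|\leq\rho\}$. In particular, it holds if the sets $\cY(t)$ are uniformly bounded. \hfill$\square$
\end{prop}

\section{Application and Counterexamples}\label{sec:ex}

\subsection{The vehicle design}

The design in \cite[Section~IV]{AA} takes $\cYa=\cY=\mathbb{R}^3$, so item~1 of Proposition~\ref{prop:F} applies. By \eqref{eq:veh},
\begin{equation*}
\|p\|\leq\|y\|+\|\epsilon\|+\sup\nolimits_\gamma\|c_d(\gamma)\| .
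\end{equation*}
Since $SO(3)$ is compact, Proposition~\ref{prop:R} applies as well. Hence, for these vehicles and output sets, Assumptions~\ref{a1}--\ref{a7} and initial feasibility suffice, as claimed in \cite{AA}.

\subsection{Neither condition can be dropped}

In both examples all variables are scalar, $t_k=k$, $T=2$, and $g=0$. We take $a_\eta=r_\eta=0$, $\eta(0)=0$, $\cV=\{0\}$, $l_c=\eta^2$, and $m_\eta=\lambda_\eta=1$. Thus $\eta\equiv0$, Assumptions~\ref{a2} and~\ref{a5} hold, and Remark~\ref{rem:read} plays no role. Assumption~\ref{a4} will hold from every initial state, with $\alpha_s(s)=s$.

\subsubsection{An unbounded output}
Choose a smooth $H\geq0$ with $\int_{\mathbb{R}}H\leq1$ and $H(n)=n$ for all integers $n\geq0$. A sum of sufficiently narrow bumps will do. Consider one agent with $k_{con}=0$, $\cY=\cYa=\mathbb{R}$, and
\begin{gather*}
\dot x=u\in[0,1],\qquad y=H(x),\\
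l=H(x)+|1-u|,\qquad m=\int_x^\infty H,\qquad k_{aux}=1 .
\end{gather*}
Under the auxiliary law, $\dot m=-l$. The only assumption that is not immediate is \eqref{eq:ioss}. The state is nondecreasing. If $x(t)>|x_0|+1$, then before time $t$ it has passed the integer $n=\lceil x(t)\rceil-1$, where $y=n\geq x(t)-1$. Therefore
\begin{equation*}
|x(t)|\leq\|y\|_{[0,t)}+|x_0|+1,
\end{equation*}
which gives \eqref{eq:ioss} with $\sigma_x=|x_0|+1$.

Every $\cP_k$ is feasible, and (F) holds. Since $\dot m=-H(x)u$, the cost of an input $\bar u$ equals
\begin{equation*}
m(x(t_k))+\int_{t_k}^{t_k+T}\big(1+H(\bar x)\big)(1-\bar u)\,d\tau .
\end{equation*}
The MPC law thus selects $u=1$ almost everywhere. From $x_0=0$ we get $x(t)=t$ and $y(n)=n$, so both are unbounded, although $u\equiv0$ would solve Problem~\ref{prob}.

Here $V_k\leq1$ for all $k$, so the class-$\mathcal{K}_\infty$ lower bound on the value function asserted in \cite[Appendix~A]{AA} fails. The reason is that \cite[Lemma~2]{AA} bounds $\dot y$ only along trajectories already known to be bounded, and it is then used to prove their boundedness.

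\subsubsection{Loss of feasibility}
Consider two agents that are neighbors of each other. Let $k^{[i]}_{con}=\frac14\sat(\xi^{[j]}-\xi^{[i]})$, $\cU=\{0\}$, and
\begin{equation*}
\dot x=0,\quad y=e^{-t}\sin\gamma,\quad l=|y|,\quad m=e^{-t},\quad k_{aux}=0 .
\end{equation*}
For agent 1 and $t<2$, let $\cY(t)=\cYa(t)=\{y:|y|\leq e^{-t}\sin\frac14\}$. In all other cases let these sets be $\mathbb{R}$.

We have $\dot m\leq-l$, and only Assumption~\ref{a7} needs an argument. The difference $z=\xi^{[2]}-\xi^{[1]}$ obeys $z_{k+1}=z_k-\frac12\sat(z_k)+e_k$, where $e_k$ decays exponentially. Hence $|z_k|\leq D:=1+|z_0|+\sum_j|e_j|$. It follows that $|z_{k+1}|\leq(1-\frac1{2D})|z_k|+|e_k|$, so $z_k$ and $k_{con}$ decay exponentially.

Start from $(\gamma^{[1]},\gamma^{[2]})=(0,1)$. In $\cP_0$, the prediction $\bar\gamma^{[1]}$ rises to $\frac14$ and stays there, so $\cP_0$ is feasible. At $t_1=1$ the coordination variables are $(\frac14,\frac34)$, and agent 1 receives $c_1=\frac18$. This forces $\bar\gamma^{[1]}(\tau)\in(\frac14,\frac38)$ for $\tau\in(1,2)$, so $\cP_1$ is infeasible. The feasibility argument of \cite{AA} treats $\gamma$ as unconstrained, whereas it is constrained through $y$.

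\section{Conclusions}\label{sec:concl}

Under conditions (F) and (R), convergence of the scheme of \cite{AA} follows from one telescoping inequality and one area estimate. Neither condition can be omitted, and both are automatic in the CPF design. When the output constraints depend on the coordination vector, a natural next step is to tighten them so that feasibility is preserved by design.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:main}

We compare consecutive costs, show that the error terms are summable, and deduce that the output vanishes.

{\bf Cost comparison.} Suppose that the agents have solved $\cP_0,\dots,\cP_k$. The closed loop follows the optimal trajectory of $\cP_k$ on $[t_k,t_{k+1}]$. We pass to the candidate in two moves.

\emph{Extend the plan.} The terminal constraints of $\cP_k$ allow us to apply Assumption~\ref{a4} at $\hat t=t_k+T$. From then on $\bar u\in\cU$, and $\bar\eta$ decays at the rate $\lambda_\eta$. This preserves both bounds on $\bar\eta$ and gives $\bar v\in\mathcal{B}(\lambda_\eta r_\eta)\subseteq\cV$. So the extended plan meets the constraints \eqref{eq:cin} of $\cP_{k+1}$. On the added interval, Assumption~\ref{a5} gives $\frac{d}{d\tau}\frac12m_\eta\|\bar\eta\|^2\leq-\bar l_c$. Together with \eqref{eq:dec}, this shows that $\bar M$ falls there by at least the integral of $\bar\ell$. Hence
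\begin{equation}
\int_{t_{k+1}}^{t_{k+1}+T}\bar\ell+\bar M(t_{k+1}+T)\leq V_k-\int_{t_k}^{t_{k+1}}\ell .\label{eq:ext}
\end{equation}

\emph{Insert the new correction.} On $[t_{k+1},t_{k+1}+T]$ the extended plan has $\bar u_\gamma=\bar\eta$, whereas $\cP_{k+1}$ prescribes $\bar u_\gamma=\bar\eta+w_{k+1}$. Make this change with $(\bar u,\bar v)$ fixed. The equations for $\bar x$ and $\bar\eta$ contain neither $\bar\gamma$ nor $\bar u_\gamma$, so $\bar x$ and $\bar\eta$ are unchanged and \eqref{eq:cin} still holds. Since $\int\|w_{k+1}\|=\|c_{k+1}\|$, the vector $\bar\gamma$ moves by at most $\|c_{k+1}\|$ at each time. By Assumption~\ref{a6}, the left side of \eqref{eq:ext} grows by at most $C\|c_{k+1}\|$, where $C:=(1+T)C_l+C_m$.

For $k\geq K$, condition (F) supplies the remaining constraints \eqref{eq:cout}. Thus $\cP_{k+1}$ is feasible and, because $\ell\geq\alpha_s(\|y\|)$,
\begin{equation}
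V_{k+1}\leq V_k-\int_{t_k}^{t_{k+1}}\alpha_s(\|y\|)+C\|c_{k+1}\| .\label{eq:key}
\end{equation}
By induction, the closed loop exists and respects the constraints for all $t\geq t_0$.

{\bf Consensus.} By \eqref{eq:w} and \eqref{eq:eta}, the samples $\xi(t_k)$ satisfy \eqref{eq:disc} with $d_k=\int_{t_k}^{t_{k+1}}\eta$. By \eqref{eq:cin}, $\|d_k\|\leq Ta_\eta e^{-\lambda_\eta\delta_{lb}k}$. Assumption~\ref{a7} therefore gives $\phi(t_k)\to0$ and $\sum_k\|c_k\|<\infty$. On $[t_k,t_{k+1})$ we have $\|u_\gamma\|\leq\|c_k\|/\delta_{lb}+\|\eta\|$, so $u_\gamma$ is bounded and tends to zero. The derivative of $\gamma^{[i]}-\gamma^{[j]}$ then tends to zero, and $\delta_k\leq T$ yields $\phi(t)\to0$.

Summing \eqref{eq:key} now gives
\begin{equation}
\int_{t_K}^\infty\alpha_s(\|y\|)\leq V_K+C\sum_{k>K}\|c_k\|<\infty .\label{eq:int}
\end{equation}
As $y$ is continuous on $[t_0,t_K]$, item~1 follows.

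{\bf Output convergence.} Assume (R), and put $q:=\min\{\|y\|,\rho\}$. By Assumptions~\ref{a1}--\ref{a3}, $y$ and $q$ are locally Lipschitz. Where $\|y\|>\rho$ we have $\dot q=0$, and at almost every other time $|\dot q|\leq\|\dot y\|\leq L$. So $q$ is $L$-Lipschitz, and $\|y(t+s)\|\geq q(t)-Ls$ for $s\geq0$. Applying $\alpha_s$ and integrating over $0\leq s\leq q(t)/L$, we obtain
\begin{equation*}
\int_0^{q(t)}\alpha_s(r)\,dr\leq L\int_t^\infty\alpha_s(\|y(\tau)\|)\,d\tau .
\end{equation*}
The right side tends to zero by \eqref{eq:int}. Hence $q(t)\to0$, that is, $y(t)\to0$. Being continuous and convergent, $y$ is bounded. Since $u$ is bounded, \eqref{eq:ioss} shows that $x$ is bounded too. This proves item~2.

{\bf Necessity.} If the MPC law solves Problem~\ref{prob}, then $x$ is bounded and every $\cP_k$ is feasible. Item~3 follows from Proposition~\ref{prop:R} and item~3 of Proposition~\ref{prop:F}. The last sentence of the theorem follows from item~2, since the law is undefined when $\cP_0$ is infeasible. \hfill$\blacksquare$

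\begin{rem}
The candidate of \cite{AA} makes the two moves in the opposite order. If $\delta_k+\delta_{k+1}\leq T$, then $w_{k+1}$ vanishes from $t_k+T$ on. The same two estimates then give \eqref{eq:key} for that candidate, provided that its output stays in $\cY$ up to $t_k+T$ and lies in $\cYa$ at that time. In this case either candidate may be used in (F). Our order needs no such restriction on the sampling.
\end{rem}

\section{Proofs of the Propositions}

\subsection{Proof of Proposition~\ref{prop:F}}
By \eqref{eq:dec} and $\cYa\subseteq\cY$, the output of the extended plan meets the constraints \eqref{eq:cout} of $\cP_{k+1}$. Inserting $w_{k+1}$ changes only $\bar\gamma$ and $\bar u_\gamma$. In case~1 this does not affect \eqref{eq:cout}, and in case~2 nothing changes. So (F) holds with $K=0$. In case~3, let $K$ be the last index with $t_K<t_0+T$. By \eqref{eq:glob}, every trajectory of a later problem satisfies \eqref{eq:cout}. \hfill$\blacksquare$

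\subsection{Proof of Proposition~\ref{prop:R}}
The consensus step of Appendix~\ref{app:main} uses only that the law is defined for all time, so $u_\gamma$ is bounded. Almost everywhere,
\begin{equation*}
\dot y=\partial_th+(\partial_xh)f+(\partial_\gamma h)(g+u_\gamma).
\end{equation*}
By Assumptions~\ref{a1}--\ref{a3}, this is bounded on any set of times on which $x$ is bounded, which gives (R). If the sets $\cY(t)$ are uniformly bounded, then \eqref{eq:ioss} bounds $x$ at all times. \hfill$\blacksquare$

\end{document}
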